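# SATURATION BY DILATION: A SHORT PROOF THAT PLUG-IN CLIPPING FREEZES UNDER CLIENT-LEVEL LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under client-level local differential privacy (LDP), a server that sets its clipping radius from the norms of noised updates mostly measures the noise. The saturation theorem of Anonymous (2027) makes this precise: with probability at least $1-mTe^{-d/16}$, every capped norm equals its cap and the radius freezes at a constant unrelated to the data. The original proof separates the update from the noise and then imports the Laurent–Massart inequality. This note replaces both steps by one pointwise comparison of a Gaussian density with a dilated copy of itself. The proof cites no result, and its only integral is the total mass of a probability density. It gives the full theorem under a weaker hypothesis, with a smaller failure probability, and without using that the updates are clipped. The underlying Gaussian bound is known, and the contribution is the shorter derivation. A similar comparison proves the same paper's privacy guarantee.

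## 1 INTRODUCTION

In federated learning (McMahan et al., 2017) with LDP (Kasiviswanathan et al., 2011), a client clips its update to a radius $C$ and adds Gaussian noise proportional to $C$. Adaptive clipping (Andrew et al., 2021) tries to learn $C$ during training. Anonymous (2027), called *the source* below, shows that a natural rule based on released norms learns nothing. That result, its Theorem 2 (Saturation), heads its list of contributions and is taken here as its main theorem. The source's proof has two steps that can be removed.

**Step 1: the update is separated from the noise.** The clipping bound and the triangle inequality reduce the claim to one about the noise alone. *Cost:* an additive $1$ in the hypothesis, and a dependence on clipping that the conclusion does not need.

**Step 2: the noise is controlled by an imported inequality.** The probability estimate is the $\chi^2$ lower tail of Laurent & Massart (2000). *Cost:* its proof computes a Laplace transform, multiplies over coordinates, bounds a logarithm, applies Markov's inequality and optimizes a parameter.

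One observation does the work of both steps. Measure a release in units of its noise standard deviation, and consider the ball $\|y\|^2\le d/2$. A suitable dilation by $\sqrt2$ multiplies the volume of this ball by $2^{d/2}$ and lowers the density at each point by a factor of at most $e^{d/4}$. The dilated ball has probability at most one, so the original ball has probability at most $e^{d/4}2^{-d/2}$. This note contains:

1. **A self-contained proof of saturation** (Theorem 1), together with the two extensions that the source states after its theorem (Corollary 1).
2. **A direct proof of the privacy guarantee** (Theorem 2, the source's Theorem 4), with a shift in place of the dilation. The saturation proof does not depend on it.

Both comparisons are pointwise forms of classical exponential tilting. The closest earlier Gaussian estimates are those of Ghosh et al. (2019) and Tu & Boczar (2023); see Appendix B.

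## 2 Setting: Released Norms under Client-Level LDP

**Protocol.** Fix $p,\kappa_\ell>0$, a box $0<C_{\min}\le C_{\max}$ with projection $\Pi$, and an initial radius $C_0$ in the box. In each round $t=0,\dots,T-1$, each of $m$ clients computes an update $\Delta_k\in\mathbb R^d$, clips it to a vector $\bar\Delta_k$ of norm at most $C_t$, and releases

$$\widetilde\Delta_k=\bar\Delta_k+\kappa_\ell C_tZ_{k,t},\qquad Z_{k,t}\sim\mathcal N(0,I_d).\tag{1}$$

The vector $Z_{k,t}$ is drawn independently of the past and of $\Delta_k$.

**The plug-in rule.** The server computes

$$A_{p,t}=\frac1m\sum_k\min\{\|\widetilde\Delta_k\|^p,C_{\max}^p\},\qquad C_{t+1}=\Pi\Big[\big(A_{p,t}^2\,m/\kappa_\ell^2\big)^{1/(2p)}\Big].\tag{2}$$

A release *saturates* if its term in the sum equals $C_{\max}^p$. Throughout, $\phi(x)\propto e^{-\|x\|^2/2}$ is the standard Gaussian density.

## 3 Why the Statistic Saturates

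### 3.1 One dilation proves the theorem

**Theorem 1 (Saturation).** *Suppose that*

$$\kappa_\ell\sqrt{d/2}\ \ge\ C_{\max}/C_{\min}.\tag{3}$$

*Then, with probability at least $1-mT(e/4)^{d/4}\ge1-mTe^{-d/16}$, all $mT$ releases saturate and*

$$C_t=\bar c:=\Pi\big[C_{\max}(m/\kappa_\ell^2)^{1/(2p)}\big]\qquad\text{for }1\le t\le T.$$

*Proof.* Given $C_t$ and $\bar\Delta_k$, the vector $Y=\widetilde\Delta_k/(\kappa_\ell C_t)$ has density $\phi(y-v)$, where $v=\bar\Delta_k/(\kappa_\ell C_t)$. On the ball $\|y\|^2\le d/2$, expanding the squares gives

$$\big\|\sqrt2\,y-v/\sqrt2\big\|^2=\|y-v\|^2+\|y\|^2-\tfrac12\|v\|^2\ \le\ \|y-v\|^2+d/2.\tag{4}$$

Hence, whatever $v$ is, the probability that $Y$ lies in this ball is

$$\int_{\|y\|^2\le d/2}\phi(y-v)\,dy\ \le\ e^{d/4}\int_{\mathbb R^d}\phi\big(\sqrt2\,y-v/\sqrt2\big)\,dy=e^{d/4}\,2^{-d/2}=(e/4)^{d/4}.\tag{5}$$

This is at most $e^{-d/16}$ because $e^5<3^5<4^4$. By a union bound, with the stated probability every release satisfies

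$$\|\widetilde\Delta_k\|>\kappa_\ell C_t\sqrt{d/2}.\tag{6}$$

The right side is at least $C_{\max}$, by (3) and $C_t\ge C_{\min}$. So every release saturates, $A_{p,t}=C_{\max}^p$, and (2) gives $C_{t+1}=\bar c$. □

**Remark (full strength).** The source assumes $\kappa_\ell\sqrt{d/2}\ge1+C_{\max}/C_{\min}$, which implies (3). Theorem 1 therefore contains its Theorem 2 for all $d$, $m$, $T$ and $p$. The exponent improves from $d/16=0.0625\,d$ to $d(\log4-1)/4\approx0.0966\,d$. Since $v$ was arbitrary, the updates may also be unclipped or chosen adversarially from the past.

### 3.2 The same event covers the extensions

**Corollary 1 (Self-consistent freeze; other capped rules).**

*(i) Theorem 1 remains true with (3) replaced by $\min\{C_0,\bar c\}\,\kappa_\ell\sqrt{d/2}\ge C_{\max}$.*

*(ii) Replace (2) by any rule that computes $C_{t+1}\in[C_{\min},C_{\max}]$ deterministically from $C_t$ and the current and past cohort means of statistics $\psi_t(\|\widetilde\Delta_k\|;C_t)$. Suppose that, for every $C$ in the box, each fixed map $\psi_t(\cdot\,;C)$ is constant above a point $x_{\rm cap}(C)\le\kappa_\ell C\sqrt{d/2}$. Then, with probability at least $1-mT(e/4)^{d/4}$, the radii $C_0,\dots,C_T$ follow a deterministic schedule that does not depend on the data.*

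The source's versions of both statements require $\kappa_\ell\sqrt{d/2}-1$ in place of $\kappa_\ell\sqrt{d/2}$. The proof is in Appendix A.1.

## 4 The Two-Channel Protocol and Its Privacy Accounting

The source's repaired algorithm adds a second release,

$$\min\{\|\Delta_k\|^p,S_t\}+\mathcal N(0,\kappa_C^2S_t^2),\tag{7}$$

with fresh noise and $\kappa_C>0$. The model, the radius $C_t$ and the cap $S_t>0$ are functions of earlier messages. A client's transcript is $(\varepsilon,\delta)$-LDP if its laws $P,Q$ under any two local datasets satisfy $P(\mathcal O)\le e^\varepsilon Q(\mathcal O)+\delta$ for all measurable $\mathcal O$.

**Theorem 2 (Privacy of the transcript).** *Let client $i$ send (1) and (7) in $T_i$ rounds, and (7) alone in $K$ warm-up rounds. For every $\delta\in(0,1)$, its transcript is $(\varepsilon,\delta)$-LDP with*

$$\varepsilon=\Lambda+2\sqrt{\Lambda\log(1/\delta)},\qquad \Lambda=\frac{2T_i}{\kappa_\ell^2}+\frac{T_i+K}{2\kappa_C^2}.$$

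The source derives this from the Gaussian Rényi bound, adaptive composition and conversion to $(\varepsilon,\delta)$ (Mironov, 2017). Appendix A.2 instead writes down a probability density $G$ for which the transcript densities satisfy $P\le e^\varepsilon Q+\delta G$ at every point.

## 5 Comparison and Conclusion

The source's proof is the only earlier proof of the saturation theorem that I know. Table 1 also lists the proofs that can be assembled from other known Gaussian estimates. All of them end with the same union bound and substitution into (2).

Table 1: What each route needs once its citations are unfolded.

| Route | Removing the update | Bounding the probability |
|---|---|---|
| The source, via Laurent & Massart (2000) | clipping bound, triangle inequality | Laplace transform, product over coordinates, logarithm bound, Markov's inequality, optimization |
| The source, with the textbook bound (Barvinok, 2005) | clipping bound, triangle inequality | Laplace transform, Markov's inequality at a chosen parameter |
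| Via Ghosh et al. (2019) | comparison of noncentral and central $\chi^2$ laws | central $\chi^2$ tail bound |
| Via Tu & Boczar (2023) | completing a square, dropping a nonnegative term | noncentral Laplace transform, Markov's inequality at a chosen parameter |
| Section 3.1 | inequality (4) | the same inequality, integrated in (5) |

Saturation thus needs one expansion of squares, one linear substitution and a union bound.

**Limitations.** The source's proof is already brief if its citation is granted, so the saving is modest in absolute terms. The gain is that the complete argument is now about as long as the source's reduction to that citation. Nothing is claimed about the source's error bound or collapse theorem. Its pinning corollary, which also uses an upper bound on released norms, is not reproved.

## REPRODUCIBILITY STATEMENT

Section 3.1 and Appendix A contain every proof. None relies on a computation, an experiment or a cited result.

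## A Proofs

### A.1 Proof of Corollary 1

The derivation of (6) used neither (2) nor (3). So in both parts, (6) holds for all releases with probability at least $1-mT(e/4)^{d/4}$. Work on this event.

(i) If $C_t\in\{C_0,\bar c\}$, then (6) and the hypothesis make every release of round $t$ saturate, so $C_{t+1}=\bar c$. Induction from $t=0$ gives the claim.

(ii) By (6), every norm released in round $t$ exceeds $x_{\rm cap}(C_t)$. The cohort mean is therefore a fixed function of $t$ and $C_t$. Hence $C_{t+1}$ is a fixed function of $C_0,\dots,C_t$, and by induction of $C_0$ alone. □

### A.2 Proof of Theorem 2

Assume $\Lambda>0$, since otherwise the transcript is empty. Fix two datasets for client $i$. Condition on all random seeds other than this client's privacy noise, including those for local training, participation and the other clients. Their law is the same for both datasets, so it suffices to prove the conditional inequality and then average.

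Divide each released coordinate by its noise standard deviation. That deviation is determined by earlier coordinates, so this recoding is invertible and is the same for both datasets. The recoded transcript $y\in\mathbb R^n$ has densities

$$P(y)=\phi(y-u(y)),\qquad Q(y)=\phi(y-u'(y)),$$

where the $j$-th coordinates of $u$ and $u'$ depend only on $y_1,\dots,y_{j-1}$. Put $h=u-u'$. Two clipped updates differ by at most $2C_t$ in norm, and two capped statistics by at most $S_t$. Thus, at every $y$,

$$\|h\|^2\le\frac{4T_i}{\kappa_\ell^2}+\frac{T_i+K}{\kappa_C^2}=2\Lambda.$$

Set $x=y-u$ and $\lambda=\sqrt{\log(1/\delta)/\Lambda}$, so that $\varepsilon=\Lambda+2\lambda\Lambda$. Let $G(y)=\phi(x-\lambda h)$. Integrating over $y_n$, then $y_{n-1}$, and so on, shows that $\int G=1$.

At any point where $\log(P/Q)=\langle x,h\rangle+\|h\|^2/2$ exceeds $\varepsilon$, one has $\langle x,h\rangle>2\lambda\Lambda$. At such a point,

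$$\log(P/G)=-\lambda\langle x,h\rangle+\lambda^2\|h\|^2/2<-\lambda^2\Lambda=\log\delta.$$

Hence $P\le e^\varepsilon Q+\delta G$ everywhere. Integrating over $\mathcal O$ completes the proof. □

## B Scope Relative to Earlier Proofs

**Gaussian small-ball bounds.** The bound in (5) is not new. Ghosh et al. (2019, Lemma 15) show that a central or noncentral $\chi^2_d$ variable is at most $s\le d$ with probability at most $\big((s/d)e^{1-s/d}\big)^{d/2}$, and (5) is the case $s=d/2$. The central case is the standard Laplace-transform bound (Barvinok, 2005). Tu & Boczar (2023, Lemma 2.1) bound the Laplace transform of a nonnegative Gaussian quadratic uniformly in its shift by completing a square.

That last argument is the closest to this one. Lines (4)–(5) can be read as its isotropic case at parameter $1/2$, merged with Markov's inequality so that no transform has to be introduced or evaluated. Comparing Gaussian mass at two scales is also the idea behind the lattice tail bounds of Banaszczyk (1993).

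**Privacy accounting.** The formula in Theorem 2 is the usual one for concentrated differential privacy (Bun & Steinke, 2016, Propositions 1.3 and 1.6, Lemma 2.3). The density $G$ is the completed square of their Lemma 2.4 at order $1+\lambda$, applied to the whole transcript at once. Liu et al. (2026) also use pointwise domination with a residual Gaussian component, for a mixture mechanism. Sharper accounting is available through Gaussian differential privacy (see Smith & Thakurta, 2022). Appendix A.2 condenses the standard argument and gives no new guarantee.

**The model.** The protocol, the saturation phenomenon and the two extensions in Corollary 1 are due to Anonymous (2027).
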